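# Bootstrapping the Lasso in Nearly Linear Dimension With an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

Chatterjee and Lahiri (2011) proved that a thresholded residual bootstrap consistently estimates the distribution of the Lasso estimator when the number $p$ of covariates is fixed. We combine their thresholding step with a correction of the first $\log n$ residual moments. The resulting bootstrap is strongly consistent in total variation for the joint distribution of all coordinates. Its expected error is of order $\sqrt{d/n}$, where $d=p$ for designs of full rank, and $d$ is proportional to the number of nonzero coefficients in sparse models, in which $p$ may exceed $n$. The dimension $d$ may be of order $n/\log^6(np)$. The error distribution is unknown, and is required only to have exponential tails and a density component bounded below on some interval. No irrepresentable condition is imposed. In sparse models, no estimator attains a better rate.

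KEY WORDS: High-dimensional regression; Moment matching; Residual bootstrap; Total variation.

## 1. INTRODUCTION

Suppose that the responses follow the linear model
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the $x_i\in\mathbb R^p$ are the rows of a nonrandom matrix $X$, and the errors are independent and identically distributed (iid) with unknown law $F$, mean zero and variance $\sigma^2$. The quantities $p$, $X$ and $\beta$ may depend on $n$. Write $S=\{j:\beta_j\ne0\}$ and $s=|S|$. The Lasso estimator of Tibshirani (1996) is
$$\hat\beta_n\in\operatorname*{argmin}_{b\in\mathbb R^p}\ \|y-Xb\|^2+\lambda_n\|b\|_1. \tag{1.2}$$
We wish to estimate the distribution $G_n$ of $T_n=\sqrt n(\hat\beta_n-\beta)$.

For fixed $p$, Knight and Fu (2000) found the limit of $G_n$, and Chatterjee and Lahiri (2010) showed that the ordinary residual bootstrap can miss it. Chatterjee and Lahiri (2011) repaired the method by resampling around a thresholded Lasso estimator. Their main theorem states that the Prohorov distance between the modified bootstrap distribution and $G_n$ tends to zero almost surely.

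In this article we obtain such a theorem in total variation, with a rate, for dimensions within a logarithmic factor of $n$. The main difficulty is that $F$ is unknown. When the dimension exceeds $\sqrt n$, the law $G_n$ depends on the skewness of $F$ to first order, and further moments enter as the dimension approaches $n$. The residuals estimate these moments with too large a bias. We remove the bias and resample from a law fitted to the corrected moments.

The proof rests on two results. The first bounds the total variation distance between high-dimensional projections of two iid vectors by the differences of their moments, with a factor equal to the square root of the dimension (Lemma 3). The second shows that the support of the Lasso lies, with high probability, in a *nonrandom* set of size $O(s)$, even when variable selection is inconsistent (Lemma 7).

The closest earlier results are as follows. Camponovo (2015) and Das and Lahiri (2019) developed pairs and perturbation versions of the modified bootstrap for fixed $p$. Zhou (2014) and Zhou and Min (2017) studied a thresholded parametric bootstrap with $p>n$. The latter article gives a coupling in Euclidean norm, chiefly for normal errors, when $s\log p=o(\sqrt n)$. Under the irrepresentable condition and with $s=o(\sqrt n)$, Das, Chatterjee, and Lahiri (2019) proved second-order accuracy for a fixed number of linear combinations. Choudhury and Das (2026) treated convex sets in generalized linear models, for a selection consistent Lasso with $s$ of smaller order than $n^{1/3}$. For normal errors, Shah and Bühlmann (2018) showed that scaled Lasso residuals depend on $\beta$ essentially through its signs, and we use the same kind of invariance. For least squares, the distortion of residuals in high dimensions was studied by Bickel and Freedman (1983) and by El Karoui and Purdom (2018), who proposed deconvolving them.

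Several of our tools have precedents. Cumulant estimation from residuals is treated by McCullagh and Pregibon (1987), and projecting estimated moments onto a moment space follows Wu and Yang (2020). Zhilova (2020) used matched moments and a Gaussian component to improve the dependence on dimension for Euclidean balls. Splitting a smooth component off a distribution is a standard route to total variation bounds (see Bally and Caramellino 2016). Our count of active variables is of the kind used by Zhang and Huang (2008). Javanmard and Montanari (2013) obtained a nonrandom Lasso support under a generalized irrepresentable condition.

Section 2 explains why a correction is needed and defines the method. Section 3 states the results, and Section 4 contains the proofs.

## 2. FORMULATION OF THE MOMENT-CORRECTED BOOTSTRAP METHOD

### 2.1 Background and Motivation

Given a threshold $a_n>0$, put
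$$\tilde\beta_{n,j}=\hat\beta_{n,j}\mathbf 1(|\hat\beta_{n,j}|\ge a_n),\qquad \tilde S=\{j:\tilde\beta_{n,j}\neq0\}. \tag{2.1}$$
The method of Chatterjee and Lahiri (2011) adds resampled centered residuals to $X\tilde\beta_n$ and recomputes the Lasso. Thresholding recovers the signs of $\beta$, but in high dimensions this is not enough.

Take a one-way layout with $p$ groups of size $g=n/p\ge\log^6(np)$, where $x_{ij}=\sqrt p$ if observation $i$ is in group $j$ and $x_{ij}=0$ otherwise. Let $\lambda_n=0$, $a_n=1/2$ and $\beta_j=1$ for all $j$. Let the errors be centered standard exponential variables, with second and third moments $1$ and $2$. Each $T_{n,j}$ is $g^{-1/2}$ times the sum of the errors in group $j$. For any centered error law with moments $\mu_l$ and bounded sixth moment, the statistics
$$A_2=p^{-1/2}\sum_jT_{n,j}^2,\qquad A_3=p^{-1/2}\sum_jT_{n,j}^3$$
have bounded variances, and their means are $\sqrt p\,\mu_2$ and $\sqrt{p/g}\,\mu_3$. By (4.7) below, the second and third residual moments are $1-1/g$ and $2(1-1/g)(1-2/g)$, up to errors $O_P(n^{-1/2}\log n)$. The sixth is $O_P(1)$. Hence, up to $o_P(1)$:

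* Normal bootstrap errors displace the mean of $A_3$ by $2p/\sqrt n$.
* Resampling the residuals displaces the mean of $A_2$ by $p^{3/2}/n$.
* Resampling the residuals after rescaling by $(1-p/n)^{-1/2}$ displaces the mean of $A_3$ by $(3+o(1))p^2/n^{3/2}$.

By Chebyshev's inequality, the Kolmogorov error for the statistic concerned tends to one in probability when $p\gg n^{1/2}$, $p\gg n^{2/3}$ and $p\gg n^{3/4}$, respectively. This example satisfies all assumptions of Theorem 1 below.

### 2.2 A Moment-Corrected Bootstrap Method

Set
$$N=\log(np),\qquad k=\lceil\log n\rceil,\qquad \theta=1/\log N,\qquad M=N\log N.$$
Let $\mathcal H_n$ be the class of laws
$$(1-\theta)\pi_0+\theta\,\{\pi_1*\mathrm{Unif}[-\theta,\theta]\},$$
where $\pi_0,\pi_1$ are probability measures on $[-M,M]$. Write $\mu_l(H)$ for the $l$th moment of a law $H$.

*Step 1.* Let $Q$ be the projection onto the orthogonal complement of the columns of $X$ in $\tilde S$. Put
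$$r=Qy,\qquad \bar m_l=\frac1n\sum_ir_i^l,\qquad b_{il}=\sum_j(Q_{ij})^l .$$
If $Q$ were computed from $S$, the $l$th cumulant of $r_i$ would be $b_{il}\kappa_l$, where $\kappa_l$ is that of $F$.

*Step 2.* Define $\hat\kappa_2,\dots,\hat\kappa_k$ by the power series identity
$$\frac1n\sum_{i=1}^n\exp\Big(\sum_{l=2}^kb_{il}\hat\kappa_l\frac{z^l}{l!}\Big)=1+\sum_{l=2}^k\bar m_l\frac{z^l}{l!}\pmod{z^{k+1}}. \tag{2.2}$$
This system is triangular, with diagonal coefficients $\bar b_l=n^{-1}\sum_ib_{il}$. Let $\hat\mu_l/l!$ be the coefficient of $z^l$ in $\exp(\sum_{j=2}^k\hat\kappa_jz^j/j!)$.

*Step 3.* Among the $H\in\mathcal H_n$ with mean zero and variance $\hat\mu_2$, let $\hat F$ minimize
$$\Delta(H,\hat\mu)=\sum_{l=3}^k\frac{N^{2-l}}{l!}\,|\mu_l(H)-\hat\mu_l|. \tag{2.3}$$
By weak compactness, a minimizer exists if the constraints can be met. If they cannot, or if some $\bar b_l=0$, let $\hat F$ be the point mass at zero.

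*Step 4.* Draw $\epsilon_1^*,\dots,\epsilon_n^*$ independently from $\hat F$, and let $\beta_n^*$ solve (1.2) with response $X\tilde\beta_n+\epsilon^*$. The estimator $G_n^*$ of $G_n$ is the conditional law of $T_n^*=\sqrt n(\beta_n^*-\tilde\beta_n)$.

Minimizers are selected measurably when they are not unique.

*Remark 1.* Step 3 involves only the first $k$ moments of $\pi_0$ and $\pi_1$. It is therefore a semidefinite program in $O(\log n)$ variables, and quadrature recovers finitely supported solutions (cf. Wu and Yang 2020). Steps 1–3 use no knowledge of $F$.

## 3. BOOTSTRAPPING THE LASSO ESTIMATOR

### 3.1 Accuracy of the Distributional Approximation

Let $d_{TV}(P_0,P_1)=\sup_B|P_0(B)-P_1(B)|$, the supremum being over all Borel sets. For $D\subset\{1,\dots,p\}$, let $X_D$ consist of the columns of $X$ in $D$.

**Theorem 1 (Consistency in Total Variation).** Assume the following, where $c_0,c_1,c_2,C_0$ are positive constants.

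(A.1) $\mathbf Ee^{c_0|\epsilon_1|}<\infty$, and $F$ dominates a positive multiple of Lebesgue measure on some nondegenerate interval.

(A.2) One of two cases holds.

* *Full rank case:* $d=p$, $\lambda_n\ge0$, and the eigenvalues of $n^{-1}X'X$ are at least $c_1$.
* *Sparse case:* $s\ge1$, $d=\lceil257sc_2/c_1\rceil$, the eigenvalues of $n^{-1}X_D'X_D$ lie in $[c_1,c_2]$ whenever $|D|\le2d$, and $\lambda_n\ge A\sigma\sqrt{c_2nN}$. Here $A$ is an absolute constant, which may be taken as $1344$.

(A.3) The diagonal entries of $X_D(X_D'X_D)^{-1}X_D'$ are at most $C_0N^{-6}$ whenever $|D|\le2d$.

(A.4) $\sqrt n\,a_n/(\sqrt N+\lambda_n\sqrt{d/n})\to\infty$, and $|\beta_j|\ge2a_n$ for all $j\in S$.

Then there is a constant $C$ such that, for large $n$,
$$\mathbf E\,d_{TV}(G_n^*,G_n)\le C\sqrt{d/n} \tag{3.1}$$
and
$$\mathbf P\Big\{d_{TV}(G_n^*,G_n)>C(\log n)^{5/2}\sqrt{d/n}\Big\}\le Cn^{-2}. \tag{3.2}$$
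In particular, $d_{TV}(G_n^*,G_n)\to0$ with probability 1.

Leverages sum to the rank, so (A.3) implies
$$d=O\big(n/\log^6(np)\big). \tag{3.3}$$
Conversely, if the entries of $X$ are bounded, then (A.2) and (3.3) imply (A.3). Thus the sparsity may be nearly linear in $n$, and $\log p$ may grow as a power of $n$. In the sparse case with $\lambda_n\asymp\sqrt{nN}$, Assumption (A.4) asks that the nonzero coefficients be of larger order than $\sqrt{sN/n}$, which tends to zero.

Assumption (A.1) allows atoms, gaps in the support and discontinuous densities. Since the bounds cover all Borel sets, they apply at once to every function of $T_n$, including its norms and the set of falsely selected variables.

Let $\hat t_n(\alpha)$ be the conditional $\alpha$ quantile of $\|T_n^*\|$, and put $I_{n,\alpha}=\{b:\sqrt n\|b-\hat\beta_n\|\le\hat t_n(\alpha)\}$.

**Corollary 1 (Bootstrap Confidence Region).** Under the assumptions of Theorem 1, if $s\ge1$ and $\alpha\in(0,1)$, then
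$$\mathbf P(\beta\in I_{n,\alpha})=\alpha+O\big((\log n)^{5/2}\sqrt{d/n}\big).$$

*Remark 2.* Some restriction on small coefficients is unavoidable, because $G_n$ cannot in general be estimated uniformly in $\beta$, even for fixed $p$ (Leeb and Pötscher 2006). We do not claim that the separation in (A.4), the constant $A$ or the logarithmic powers are best possible.

### 3.2 Optimality of the Rate

A standard two-point argument gives a matching lower bound.

**Theorem 2 (Lower Bound).** Let $s\ge1$, and let (A.2)–(A.4) hold with $\sigma^2=2$. Suppose that the errors are normal with variance either $1$ or $1+n^{-1/2}$. There is a $c>0$ such that, for large $n$, every estimator $\check G_n$ satisfies
$$\mathbf E\,d_{TV}(\check G_n,G_n)\ge c\sqrt{s/n}$$
under at least one of the two error laws, even if $\beta$ is known.

Hence (3.1) is optimal for every design in the sparse case, and in the full rank case when $s\asymp p$. In terms of rate, not knowing the entire error distribution costs no more than not knowing a normal variance.

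### 3.3 The Fixed-Dimensional Case

The same procedure retains the conclusion of Chatterjee and Lahiri (2011) under their assumptions, which do not include (A.1).

**Theorem 3 (Fixed Dimension).** Let $p$ and $\beta$ be fixed and $0<\sigma^2<\infty$. Suppose that $n^{-1}X'X$ has a positive definite limit $\Sigma$, that $n^{-1}\sum_i\|x_i\|^3=O(1)$, and that $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$. If $a_n\to0$ and $\sqrt na_n/\log n\to\infty$, then the Prohorov distance between $G_n^*$ and $G_n$ tends to zero with probability 1.

## 4. PROOFS

The letters $c,C$ denote positive constants depending only on $F$ and the constants in the assumptions. A quantity is *negligible* if it is $O((np)^{-a})$ for every $a>0$. We apply $d_{TV}$ to random vectors through their laws, and use $\Delta$ for the distance (2.3) between any two moment sequences. Put
$$h=C_0N^{-6},\qquad \tau=\theta^2/(4\sqrt N).$$
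Direct substitution gives
$$M^2\sqrt h/\tau+N\sqrt h/\tau^3+N\sqrt{kh}/\tau\to0. \tag{4.1}$$

An $n\times m$ matrix $U$ with rows $u_i'$ is *admissible* if $U'U=I_m$ and $\max_i\|u_i\|^2\le h$. By (A.3), an orthonormal basis for the columns of $X_D$ is admissible when $|D|\le2d$. Throughout, $U$ is admissible and $Z$ is standard normal in $\mathbb R^m$. Laws in $\mathcal H_n$ are supported in $[-2M,2M]$. All statements hold for large $n$, uniformly in $U$ and in the laws from $\mathcal H_n$ involved.

We use the following known inequalities.

(I) If $Y_i$ are independent positive semidefinite $m\times m$ matrices with $\|Y_i\|\le h$ and $\sum_i\mathbf EY_i\succeq aI$, then $\sum_iY_i\succeq aI/2$ with probability at least $1-me^{-a/(8h)}$ (Tropp 2012, theorem 1.1).

(II) If $f$ is 1-Lipschitz, then $\log\mathbf Ee^{t\{f(Z)-\mathbf Ef(Z)\}}\le t^2/2$.

(III) If $Y>0$ is a bounded function of independent variables, then $\mathrm{Ent}\,Y\le\sum_i\mathbf E\,\mathrm{Ent}_iY$. Here $\mathrm{Ent}\,Y=\mathbf E(Y\log Y)-\mathbf EY\log\mathbf EY$, and a subscript $i$ means that only the $i$th variable is integrated.

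(IV) If $\Gamma$ is a function of independent variables and $\Gamma^{(j)}$ results from replacing the $j$th by an independent copy, then for $q\ge2$,
$$\|\Gamma-\mathbf E\Gamma\|_{L^q}\le C\sqrt q\,\Big\|\Big\{\sum_j(\Gamma-\Gamma^{(j)})^2\Big\}^{1/2}\Big\|_{L^q}.$$

For (II)–(IV), see Boucheron, Lugosi, and Massart (2013, chapters 5, 4 and 15).

**Lemma 1.** There is a partition $I_1,I_2$ of $\{1,\dots,n\}$ with the following property. If $\xi_1,\dots,\xi_n$ are iid from a law in $\mathcal H_n$, then each sum $W_a=\sum_{i\in I_a}u_i\xi_i$ is within negligible total variation distance of a vector $Y+\tau Z$, with $Y$ independent of $Z$.

*Proof.* Assign the indices by fair coin tosses. Since $2ne^{-1/(16h)}<1$, inequality (I) shows that some partition has $\sum_{i\in I_a}u_iu_i'\succeq I/4$ for $a=1,2$.

Let $\zeta$ be a centered normal variable with variance $\theta/N$, conditioned on $|\zeta|\le1/2$. Its convolution with $\mathrm{Unif}[-1/2,1/2]$ has density at most one and support in $[-1,1]$. Hence $\mathrm{Unif}[-1,1]$ dominates one half of this convolution. We may therefore write
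$$\xi_i=R_i+\theta B_i\zeta_i,$$
where the triples are iid, $B_i$ is Bernoulli$(\theta/2)$, and $\zeta_i$ is a copy of $\zeta$ independent of $(R_i,B_i)$.

Removing the conditioning from all $\zeta_i$ changes the joint law by at most $2ne^{-N/(8\theta)}$, which is negligible. After this change, given $(R,B)$, the vector $W_a$ is normal with covariance $(\theta^3/N)\sum_{i\in I_a}B_iu_iu_i'$. By (I), this matrix dominates $\theta^4I/(16N)=\tau^2I$, except with the negligible probability $ne^{-\theta/(64h)}$. Split off a normal vector with covariance $\tau^2I$. ∎

Write $f_\tau(w)=\mathbf Ef(w+\tau Z)$ and $\partial_i=u_i'\nabla$.

**Lemma 2.** If $|f|\le1$, then at every point and for $l\ge2$,
$$|\partial_i^lf_\tau|\le\sqrt{l!}\,(\sqrt h/\tau)^l,\qquad \sum_i|\partial_i^lf_\tau|\le\sqrt{m\,l!}\;\tau^{-l}h^{(l-2)/2}. \tag{4.2}$$
If $f$ is 1-Lipschitz, then for $l\ge1$,
$$\Big(\sum_i|\partial_i^lf_\tau|^2\Big)^{1/2}\le\sqrt{(l-1)!}\,(\sqrt h/\tau)^{l-1}. \tag{4.3}$$
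In both cases, $f_\tau$ equals its Taylor series along each $u_i$.

*Proof.* For a multi-index $\alpha$, we have $\partial^\alpha f_\tau(w)=\tau^{-|\alpha|}\mathbf E\{f(w+\tau Z)\mathrm{He}_\alpha(Z)\}$, where the Hermite polynomials $\mathrm{He}_\alpha$ are orthogonal with squared norms $\alpha!$. Bessel's inequality bounds the Hilbert–Schmidt norm:
$$\|\nabla^lf_\tau(w)\|^2=\sum_{|\alpha|=l}\frac{l!}{\alpha!}\{\partial^\alpha f_\tau(w)\}^2\le l!\,\tau^{-2l}\,\mathbf Ef(w+\tau Z)^2.$$
This gives the first bound in (4.2). For 1-Lipschitz $f$, applying it to each partial derivative and summing gives $\|\nabla^lf_\tau\|^2\le(l-1)!\,\tau^{-2(l-1)}$.

Since $\sum_j(u_i'u_j)^2=\|u_i\|^2$, for real $w_i$ and $l\ge2$ we have
$$\Big\|\sum_iw_iu_i^{\otimes l}\Big\|^2=\sum_{i,j}w_iw_j(u_i'u_j)^l\le h^{l-2}\sum_{i,j}\frac{w_i^2+w_j^2}2(u_i'u_j)^2=h^{l-2}\sum_iw_i^2\|u_i\|^2.$$
Pair this tensor with $\nabla^lf_\tau$. Maximizing over signs $w_i$ gives the second bound in (4.2), and maximizing over $\sum w_i^2=1$ gives (4.3). For $l=1$, (4.3) follows from $U'U=I$. These bounds also make the Taylor remainders tend to zero. ∎

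**Lemma 3.** Let $H_0,H_1\in\mathcal H_n$ have the same first two moments, and let $\xi^0,\xi^1\in\mathbb R^n$ have iid entries from these laws. Then
$$d_{TV}(U'\xi^0,U'\xi^1)\le\sqrt m\,\Delta(H_0,H_1)+n^{-2}.$$

*Proof.* Change the law first on $I_1$ and then on $I_2$. At each stage, Lemma 1 extracts $\tau Z$ from the unchanged block, and dropping the independent summand $Y$ cannot decrease the distance. Up to a negligible term, it thus suffices to bound $|\phi(1)-\phi(0)|$ for $0\le f\le1$, where
$$\phi(t)=\mathbf Ef_\tau(W),\qquad W=\sum_{i\in I_a}u_i\xi_i,$$
and the $\xi_i$ are iid from $(1-t)H_0+tH_1$. Differentiating the product measure gives
$$\frac{d\phi}{dt}=\sum_{i\in I_a}\mathbf E\int f_\tau(W-u_i\xi_i+u_ix)\,(H_1-H_0)(dx).$$
Expand in $x$ to order $k$. The terms of order at most two vanish, so
$$\Big|\frac{d\phi}{dt}\Big|\le\sum_{l=3}^k\frac{|\mu_l(H_1)-\mu_l(H_0)|}{l!}\,\mathbf E\sum_{i\in I_a}|\partial_i^lf_\tau(W-u_i\xi_i)|+2n\Big(\frac{2M\sqrt h}{\tau}\Big)^{k+1}. \tag{4.4}$$
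The last term is at most $n^{-3}$, by (4.1) and $k\ge\log n$.

The derivatives in (4.4) are taken at different points, so we expand each about the common point $W$. By (4.2), (4.1) and $(l+j)!\le2^{l+j}l!j!$,
$$\begin{aligned}\sum_{i\in I_a}|\partial_i^lf_\tau(W-u_i\xi_i)|&\le\sum_{j\ge0}\frac{(2M)^j}{j!}\sqrt{m(l+j)!}\;\tau^{-l-j}h^{(l+j-2)/2}\\&\le2\sqrt{m2^ll!}\;\tau^{-l}h^{(l-2)/2}=2\sqrt m\,N^{2-l}\omega_l,\end{aligned}$$
where $\omega_l=\sqrt{2^ll!}\,\tau^{-l}(N\sqrt h)^{l-2}$. By (4.1), $\omega_3\to0$, and $\omega_{l+1}/\omega_l=\sqrt{2(l+1)}\,N\sqrt h/\tau\le1$ for $l<k$. Hence $\omega_l\le1/4$ for $3\le l\le k$. Substitute in (4.4) and add the two stages. ∎

**Lemma 4.** Let $\xi$ have iid entries from a law in $\mathcal H_n$ with mean zero and variance at most $4\sigma^2$. For each 1-Lipschitz $f$ there is a number $c_f$, equal to zero if $f$ is linear, such that
$$\mathbf P\{|f(U'\xi)-c_f|>84\sigma\sqrt N\}\le(np)^{-4}.$$

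*Proof.* Fix an index set $I$, and put $W=\sum_{i\in I}u_i\xi_i$ and $\Gamma=f_\tau(W)$. Changing $\xi_i$ to $x$ adds $\sum_{l\ge1}\partial_i^lf_\tau(W)(x-\xi_i)^l/l!$ to $\Gamma$. Therefore
$$(\mathrm{Var}_i\Gamma)^{1/2}\le2\sigma|\partial_if_\tau(W)|+\sum_{l\ge2}\frac{(4M)^l}{l!}|\partial_i^lf_\tau(W)|.$$
By Minkowski's inequality, (4.3) and (4.1), at every sample point
$$\Big(\sum_{i\in I}\mathrm{Var}_i\Gamma\Big)^{1/2}\le2\sigma+\sum_{l\ge2}(4M)^l(\sqrt h/\tau)^{l-1}\le3\sigma.$$

The oscillation of $\Gamma$ in one variable is at most $4M\sqrt h$. For $|t|\le1/(8M\sqrt h)$, Jensen's inequality and the mean value theorem give
$$\mathrm{Ent}_ie^{t\Gamma}\le\mathrm{Cov}_i(t\Gamma,e^{t\Gamma})\le e^{1/2}t^2\,\mathrm{Var}_i(\Gamma)\,\mathbf E_ie^{t\Gamma}.$$
By (III), $\mathrm{Ent}\,e^{t\Gamma}\le15\sigma^2t^2\mathbf Ee^{t\Gamma}$. Equivalently, the derivative of $t^{-1}\log\mathbf Ee^{t\Gamma}$ is at most $15\sigma^2$. Integration yields $\log\mathbf Ee^{t(\Gamma-\mathbf E\Gamma)}\le15\sigma^2t^2$. By (II), applied conditionally on $W$, the same bound holds for $f(W+\tau Z)$ with $16$ in place of $15$. The values $t=\pm\sqrt N/\sigma$ are in the allowed range, so
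$$\mathbf P\{|f(W+\tau Z)-\mathbf E\Gamma|>21\sigma\sqrt N\}\le2(np)^{-5}. \tag{4.5}$$
This bound also holds for $\Gamma$ itself, which settles the linear case on taking $I=\{1,\dots,n\}$.

In general, let $W_1,W_2$ be as in Lemma 1, with independent copies $\tilde W_1,\tilde W_2$. Replace $W_2$ by $Y+\tau Z$, condition on $Y$, and apply (4.5) twice to $f(\cdot+Y)$. This shows that
$$|f(W_1+W_2)-f(\tilde W_1+W_2)|\le42\sigma\sqrt N$$
except with probability $4(np)^{-5}$ plus a negligible term. Extracting the normal component from $\tilde W_1$ gives the same bound for $|f(\tilde W_1+W_2)-f(\tilde W_1+\tilde W_2)|$. Add the two bounds. By Fubini's theorem, some value of $f(\tilde W_1+\tilde W_2)$ serves as $c_f$. ∎

**Lemma 5.** Under (A.1), for $\rho\in[1/2,2]$,
$$d_{TV}(U'\epsilon,\rho U'\epsilon)\le C\sqrt m\,|\rho-1|+n^{-2}.$$

*Proof.* By (A.1), we can write $\epsilon_i=R_i+B_iV_i$ with iid triples. Here $B_i$ is Bernoulli with a fixed positive mean, and $V_i$ is independent of $(R_i,B_i)$ with density $\psi(v)\propto(a^2-v^2)_+^2$ for a fixed $a>0$. Let $L_i$ be the derivative of $\log\psi$ at $V_i$. Then
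$$\mathbf EL_i=\mathbf EV_i=0,\qquad \mathbf EL_iV_i=-1,\qquad \mathbf EL_i^2<\infty. \tag{4.6}$$

Write $W=U'\epsilon=w+JV$, where $w=U'R$ and $J=U'\mathrm{diag}(B)$. By (I), the event $\mathcal B=\{JJ'\succeq cI\}$ fails with negligible probability. On $\mathcal B$, put $J^+=J'(JJ')^{-1}$ and $P=J^+J$, an orthogonal projection of rank $m$. Let $f$ be smooth and compactly supported, with $|f|\le1$. Since $W'\nabla f(W)=(J^+w+PV)'\nabla_Vf(w+JV)$, integration by parts in $V$ gives
$$\mathbf E\{W'\nabla f(W)\mid R,B\}=-\mathbf E\Big[f(W)\Big\{L'J^+w+\sum_iP_{ii}(1+L_iV_i)+\sum_{i\ne j}P_{ij}L_iV_j\Big\}\Bigm|R,B\Big].$$
By (4.6) and $\sum_{i,j}P_{ij}^2=m$, the expression in braces has conditional second moment at most $C(\|w\|^2+m)$. Moreover $w=\mathbf E(W\mid R,B)$, so $\mathbf E\|w\|^2\le\sigma^2m$. Applying this to $f(\rho\,\cdot)$ bounds the derivative of $\rho\mapsto\mathbf E\{f(\rho W)\mathbf 1_{\mathcal B}\}$ by $C\sqrt m$ in absolute value. Integrate in $\rho$ and take the supremum over $f$. ∎

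**Lemma 6.** Assume (A.1)–(A.3), and carry out Steps 1 and 2 with $S$ in place of $\tilde S$. Let
$$\eta=\sum_{l=2}^k\frac{N^{2-l}}{l!}|\bar m_l-\mathbf E\bar m_l|.$$

(i) $\mathbf E\eta\le Cn^{-1/2}$, and $\mathbf P\{\eta>C(\log n)^{5/2}n^{-1/2}\}\le n^{-2}$.

(ii) All $\bar b_l$ are positive. If $\eta\le1$, then $\sum_{l=2}^kN^{2-l}|\hat\mu_l-\mu_l(F)|/l!\le3\eta$.

*Proof.* (i) Here $r=Q\epsilon$, and the rows and columns of $Q$ have norm at most one. Bernstein's inequality gives $\|r_i\|_{L^q}\le Cq$ for $q\ge1$. Replacing $\epsilon_j$ by an independent copy changes it by an amount $\delta_j$, and changes $r_i$ to $r_i^{(j)}=r_i+Q_{ij}\delta_j$. For $\Gamma=\sum_ir_i^l$, Taylor's formula gives
$$|\Gamma^{(j)}-\Gamma|\le l|\delta_j|\Big|\sum_iQ_{ij}r_i^{l-1}\Big|+l^2\delta_j^2\sum_iQ_{ij}^2\big(|r_i|^{l-2}+|r_i^{(j)}|^{l-2}\big).$$

The Euclidean norm over $j$ of the first term is at most $l\max_j|\delta_j|(\sum_ir_i^{2l-2})^{1/2}$. Since $\|\max_j|\delta_j|\|_{L^{2q}}\le C(q+\log n)$, its $L^q$ norm is at most $Cl(q+\log n)\sqrt n(Cql)^{l-1}$. For each $j$, the second term has $L^q$ norm at most $Cl^2q^2(Cql)^{l-2}$. Now (IV) and $l^l\le e^ll!$ yield, for $q,l\ge2$,
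$$\|\bar m_l-\mathbf E\bar m_l\|_{L^q}\le n^{-1/2}\sqrt q\,(q+\log n)\,C^lq^{l-1}\,l!. \tag{4.7}$$

For $\mathbf E\eta$, use (4.7) with $q=2$ when $l\ge3$, recalling that $N\ge\log n$. For $l=2$, use $\mathrm{Var}(\epsilon'Q\epsilon)\le Cn$. For the tail bound, take $q=c\log n$ with $c$ so small that $Cq/N\le1/2$. Summing (4.7) gives $\|\eta\|_{L^q}\le C(\log n)^{5/2}n^{-1/2}$, and Markov's inequality gives $\mathbf P(\eta>e^{2/c}\|\eta\|_{L^q})\le n^{-2}$.

(ii) Put $h_i=1-Q_{ii}$. For $l\ge2$, we have $|b_{il}|\le\sum_jQ_{ij}^2\le1$. Since $\sum_{j\ne i}Q_{ij}^2\le h_i$, also $b_{il}\ge(1-h_i)^l-h_i$. Hence, for $2\le l\le k$,
$$0\le1-\bar b_l\le(k+1)s/n\to0. \tag{4.8}$$

Equip power series modulo $z^{k+1}$ with the submultiplicative norm $\|\sum_lw_lz^l\|=\sum_l|w_l|N^{-l}$. For $J=\sum_{l=2}^kw_lz^l$, put
$$\Phi(J)=\frac1n\sum_i\exp\Big(\sum_{l=2}^kb_{il}w_lz^l\Big).$$
Let $K=\sum_{l=2}^k\kappa_lz^l/l!$, and let $\Psi$ be the right side of (2.2). Then $\|\Psi-\Phi(K)\|=\eta/N^2$. Also $\|K\|=O(N^{-2})$, because the cumulant generating function is analytic near zero.

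If $\|J_1\|,\|J_2\|\le1/4$, expanding the exponentials and using (4.8) gives
$$\|\Phi(J_1)-\Phi(J_2)-(J_1-J_2)\|\le\Big\{\frac{(k+1)s}{n}+e^{1/4}-1\Big\}\|J_1-J_2\|\le\tfrac12\|J_1-J_2\|.$$
Thus $J\mapsto J+\Psi-\Phi(J)$ is a contraction of the ball $\|J-K\|\le1/8$ into itself. Its fixed point $\hat K$ is the unique solution of (2.2), and $\|\hat K-K\|\le2\eta/N^2$. Consequently $N^2\|e^{\hat K}-e^K\|\le2e^{1/4}\eta\le3\eta$, as claimed. ∎

We now turn to the Lasso. Put $\bar X=X/\sqrt n$, with columns $\bar X_j$, and let $\nu=\lambda_n/(2\sqrt n)$ and $\varsigma=\operatorname{sgn}\beta$. For $D\supset S$ with $|D|\le2d$, $t\in[0,1]$ and $e\in\mathbb R^n$, let $v^D(t,e)$ be the unique minimizer of
$$\tfrac12\|te-\bar Xv\|^2+t\nu\,\varsigma'v+\nu\|v_{S^c}\|_1 \tag{4.9}$$
over vectors supported in $D$. It depends on $e$ only through $\bar X_D'e$, and does so continuously.

**Lemma 7.** Assume (A.2)–(A.4), and let $H\in\mathcal H_n$ have mean zero and variance at most $4\sigma^2$. There are a set $D(H)\supset S$ with $|D(H)|\le d$ and a set $\mathcal E(H)\subset\mathbb R^n$ of $H^{\otimes n}$ probability at least $1-n^{-2}$ with the following property. Let $e\in\mathcal E(H)$, and let $D\supset D(H)$ with $|D|\le2d$. Then
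$$\|v^D(1,e)\|_\infty<\sqrt n\,a_n. \tag{4.10}$$
Moreover, if $\operatorname{sgn}b=\varsigma$ and $|b_j|\ge a_n$ on $S$, then the Lasso solution for the response $Xb+e$ is unique and equals $b+n^{-1/2}v^D(1,e)$.

*Proof.* In the full rank case, take $D(H)=\{1,\dots,p\}$. The optimality conditions give $v^D(1,e)=(\bar X'\bar X)^{-1}(\bar X'e-\nu w)$ with $\|w\|_\infty\le1$. Applying Lemma 4 to $p$ linear functions shows that, with the required probability,
$$\|v^D(1,e)\|_\infty\le84\sigma\sqrt{N/c_1}+\nu\sqrt p/c_1.$$
This and (A.4) imply (4.10). Hence $b+n^{-1/2}v^D(1,e)$ has the signs $\varsigma$ on $S$, and the optimality conditions for (4.9) are those for the Lasso. The Lasso criterion is strictly convex, so its solution is unique.

In the sparse case, put $\gamma=c_2/c_1$ and
$$g_j^D(t,e)=\bar X_j'\{te-\bar Xv^D(t,e)\},\qquad \mathcal E_0=\{e:\|\bar X'e\|_\infty\le\nu/8\}.$$
Since $\nu/8\ge84\sigma\sqrt{c_2N}$, Lemma 4 shows that $\mathcal E_0$ fails with probability at most $p(np)^{-4}$. We first prove three facts for $D\supset S$ with $|D|\le d$.

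*(a) For $e\in\mathcal E_0$, we have $\|v^D(t,e)\|\le2\nu\sqrt s/c_1$, and at most $256\gamma s$ indices satisfy $|g_j^D(t,e)|\ge\nu/4$.*

Multiplying the optimality conditions by $v=v^D(t,e)$ gives
$$\|\bar Xv\|^2=te'\bar Xv-t\nu\varsigma'v-\nu\|v_{S^c}\|_1\le2\nu\|v_S\|_1\le2\nu\sqrt{s/c_1}\,\|\bar Xv\|.$$
This proves the norm bound. Each index being counted has $|\bar X_j'\bar Xv|\ge\nu/8$. Any set $J$ of at most $2d$ such indices therefore satisfies
$$|J|\nu^2/64\le c_2\|\bar Xv\|^2\le4\gamma s\nu^2.$$
This rules out a set of size $\lfloor256\gamma s\rfloor+1$.

*(b) For $e\in\mathcal E_0$ and $|t-\tilde t|\le1/n$, we have $|g_j^D(t,e)-g_j^D(\tilde t,e)|\le\nu/4$.*

For $\delta=v^D(t,e)-v^D(\tilde t,\tilde e)$, monotonicity of the subdifferential gives
$$\|\bar X\delta\|^2\le(te-\tilde t\tilde e)'\bar X\delta-(t-\tilde t)\nu\varsigma'\delta. \tag{4.11}$$
With $\tilde e=e\in\mathcal E_0$, this yields $\|\bar X\delta\|\le2|t-\tilde t|\nu\sqrt{d/c_1}$. The change in $g_j^D$ is thus at most $n^{-1}\nu(1/8+2\sqrt{\gamma d})$, which is at most $\nu/4$ by (3.3).

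*(c) For fixed $D,t,j$, the variable $g_j^D(t,e)$ is within $\nu/4$ of a constant, except with probability at most $(np)^{-4}$.*

Inequality (4.11) with $\tilde t=t$ shows that $e\mapsto te-\bar Xv^D(t,e)$ is 1-Lipschitz. Hence $g_j^D(t,\cdot)$ is a $\sqrt{c_2}$-Lipschitz function of the projection of $e$ onto the columns in $D\cup\{j\}$. Apply Lemma 4.

We now raise $t$ from $0$ to $1$ along the points $t_i=i/n$. We construct nonrandom sets $D_i\supset S$ with $|D_i|\le d$, and decreasing sets $\mathcal E_i$, such that
$$|g_j^{D_i}(t_i,e)|<3\nu/4\qquad\text{for all } j\notin D_i,\ e\in\mathcal E_i. \tag{4.12}$$
For $i=0$, take $D_0=S$, since then all $g_j^{D_0}(0,e)$ vanish.

Suppose that (4.12) holds for $i$. Abbreviate $v=v^{D_i}(t_{i+1},e)$ and $g_j=g_j^{D_i}(t_{i+1},e)$. By (b), on $\mathcal E_i$ we have $|g_j|<\nu$ for $j\notin D_i$. So $v$ minimizes (4.9) at $t_{i+1}$ over all of $\mathbb R^p$. Let $\bar g_j$ be the constants from (c), and set
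$$\mathcal E_{i+1}=\mathcal E_i\cap\Big\{\max_j|g_j-\bar g_j|\le\nu/4\Big\},\qquad D_{i+1}=S\cup\{j:|\bar g_j|\ge\nu/2\}.$$
The total probability discarded in all steps is at most $(n+1)p(np)^{-4}\le n^{-2}$, so $\mathcal E_{i+1}$ is nonempty. Applying (a) at any one of its points gives $|D_{i+1}|\le s+256\gamma s\le d$. On $\mathcal E_{i+1}$, every $j\notin D_{i+1}$ has $|g_j|<3\nu/4$, and therefore $v_j=0$. Thus $v=v^{D_{i+1}}(t_{i+1},e)$, and (4.12) holds for $i+1$.

Take $D(H)=D_n$ and $\mathcal E(H)=\mathcal E_n$. For $e\in\mathcal E_n$, the vector $v^{D_n}(1,e)$ is an unrestricted minimizer of (4.9), so it equals $v^D(1,e)$ for every $D$ in the statement. Fact (a) and (A.4) give (4.10). As in the full rank case, $b+n^{-1/2}v^D(1,e)$ then solves the Lasso problem. All Lasso solutions have the same fitted values, so by (4.12) they all vanish outside $D_n$. Since $X_{D_n}$ has full column rank, the solution is unique. ∎

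*Proof of Theorem 1.* We first truncate $F$. Condition it on $[-M/2,M/2]$, and mix in a point mass at $1$ or $-1$ with the weight that restores mean zero. Call the result $F_0$. By (A.1),
$$\int e^{|x|/N}\,|F-F_0|(dx)\le Ce^{-cM},\qquad |\mu_l(F_0)|\le C^ll!.$$
Hence $n\,d_{TV}(F,F_0)$, $|\mu_2(F_0)-\sigma^2|$ and $\Delta(F,F_0)$ are negligible.

For $\rho\in[1/2,2]$, let $F_0^\rho$ be the law of $\rho\xi$ with $\xi\sim F_0$. It is supported in $[-M,M]$, and dominates a fixed multiple of Lebesgue measure on an interval of fixed length. Taking $\pi_1$ uniform on the middle half of this interval, and using $\theta\to0$, shows that $F_0^\rho\in\mathcal H_n$. Also
$$\Delta(F_0^\rho,F_0)\le|\rho-1|\sum_{l\ge3}N^{2-l}\,l\,(2C)^l\le C|\rho-1|.$$

Let $\Omega_n$ be the event that $\epsilon\in\mathcal E(F_0)$ and $\eta\le C(\log n)^{5/2}n^{-1/2}$. By Lemmas 6 and 7, $\mathbf P(\Omega_n^c)\le3n^{-2}$. Fix a data set in $\Omega_n$. By Lemma 7 and (A.4), $\operatorname{sgn}\tilde\beta_n=\varsigma$ and $|\tilde\beta_{n,j}|\ge a_n$ on $S$. In particular $\tilde S=S$, so Lemma 6 applies to the moments actually computed.

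Put $\rho=\{\hat\mu_2/\mu_2(F_0)\}^{1/2}$. Then $|\rho-1|\le C(\eta+n^{-2})$ and $\hat\mu_2\le4\sigma^2$. The law $F_0^\rho$ meets the constraints of Step 3. By the minimality of $\hat F$,
$$\Delta(F_0^\rho,\hat F)\le2\Delta(F_0^\rho,\hat\mu)\le2\{\Delta(F_0^\rho,F_0)+\Delta(F_0,F)+\Delta(F,\hat\mu)\}\le C(\eta+n^{-2}).$$

With the data still fixed, let $D=D(F_0)\cup D(\hat F)$, and let $U$ be an orthonormal basis for the columns of $X_D$. Then $m\le2d$. Let $\tilde\epsilon$ and $\xi$ be fresh vectors with iid entries from $F$ and $F_0$. By Lemma 7, the laws $G_n$ and $G_n^*$ are within $2n^{-2}$ of those of $v^D(1,\tilde\epsilon)$ and $v^D(1,\epsilon^*)$, respectively. These vectors are the same function of $U'\tilde\epsilon$ and $U'\epsilon^*$. Lemmas 5 and 3 now give
$$\begin{aligned}d_{TV}(G_n,G_n^*)&\le d_{TV}(U'\tilde\epsilon,\rho U'\tilde\epsilon)+n\,d_{TV}(F,F_0)+d_{TV}(\rho U'\xi,U'\epsilon^*)+4n^{-2}\\&\le C\sqrt d\,(\eta+n^{-2}).\end{aligned}$$
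The dependence of $U$, $\rho$ and $\hat F$ on the data is harmless, because the lemmas are uniform in all three.

Lemma 6(i) yields (3.1) and (3.2). By (3.3), $(\log n)^{5/2}\sqrt{d/n}=O(N^{-1/2})$. Almost sure convergence follows from (3.2) and the Borel–Cantelli lemma. ∎

*Proof of Corollary 1.* Let $D=D(F_0)$, let $U$ be a corresponding basis, and fix $j\in S$. By (4.9), adding $x\bar X_j$ to $e$ adds $x$ to the $j$th coordinate of $v^D(1,e)$ and leaves the others unchanged. A level set of $\|v^D(1,e)\|$, viewed in the coordinates $U'e$, thus meets each line in this direction in at most two points. It is therefore Lebesgue null. By Lemmas 1 and 7, every atom of $\|T_n\|$ has mass at most $Cn^{-2}$.

Let $t_n(\cdot)$ be the quantile function of $\|T_n\|$, and put $\delta_n=C(\log n)^{5/2}\sqrt{d/n}$. By (3.2),
$$t_n(\alpha-\delta_n)\le\hat t_n(\alpha)\le t_n(\alpha+\delta_n)$$
except with probability $Cn^{-2}$. Hence $|\mathbf P\{\|T_n\|\le\hat t_n(\alpha)\}-\alpha|\le\delta_n+Cn^{-2}$. ∎

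*Proof of Theorem 2.* Put $\delta=n^{-1/2}$, and let $G^0,G^1$ be the two laws of $T_n$. Apply Lemma 7 to the two normal laws conditioned on $[-M/2,M/2]$. In both models, except with probability $2n^{-2}$, the optimality conditions give
$$\bar X_S'\epsilon=\bar X_S'\bar XT_n+\nu\varsigma_S.$$
So one function of $T_n$ recovers the squared length of the projection of $\epsilon$ onto the columns of $X_S$. Therefore
$$d_{TV}(G^0,G^1)\ge\mathbf P\{s/(1+\delta)<\chi_s^2\le s\}-4n^{-2}\ge c\sqrt{s/n}.$$
Indeed, the interval has length at least $s\delta/2$ and lies in $[\max(s/2,s-\sqrt s),s]$, where the $\chi_s^2$ density is at least $c/\sqrt s$ by Stirling's formula.

The Kullback–Leibler divergence of the second data law from the first is $\frac n2\{\delta-\log(1+\delta)\}\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Integrating the triangle inequality against the minimum of their densities shows that the two risks sum to at least $d_{TV}(G^0,G^1)/2$. ∎

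*Proof of Theorem 3.* We follow the argument of Chatterjee and Lahiri (2011). Under the stated assumptions, $\|T_n\|=O(\log n)$ almost surely (Chatterjee and Lahiri 2010, lemma 4.2). The optimality conditions then give $\|\bar X'\epsilon\|=O(\log n)$. Hence, almost surely, $\tilde\beta_n\to\beta$, $\tilde S=S$ eventually, and $\hat\mu_2=\|Q\epsilon\|^2/(n-s)\to\sigma^2$.

Fix such a sample path. By (4.8), Step 2 is eventually well defined. The constraints in Step 3 are met by taking $\pi_0=\pi_1$ to be a suitable symmetric two-point law. Since $|\epsilon_i^*|\le2M$ and $\max_i\|x_i\|=O(n^{1/3})$, Lindeberg's theorem shows that $\bar X'\epsilon^*$ converges in law to a centered normal vector $W$ with covariance $\sigma^2\Sigma$.

The vector $T_n^*$ minimizes the convex function
$$v'\bar X'\bar Xv-2v'\bar X'\epsilon^*+\lambda_n\sum_j\big(|\tilde\beta_{n,j}+n^{-1/2}v_j|-|\tilde\beta_{n,j}|\big).$$
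Its finite-dimensional distributions converge to those of $v'\Sigma v-2v'W+\lambda_0(\varsigma'v+\|v_{S^c}\|_1)$, which has a unique minimizer. By convexity, $T_n^*$ converges in law to this minimizer. So does $T_n$, by theorem 2 of Knight and Fu (2000). ∎
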